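# A Short Convergence Proof for the Modified Inertial Subgradient Extragradient Method in Hilbert Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the strong convergence theorem of Ugwunnadi, Motsa, Khan and Abbas for a monotone Lipschitz variational inequality and an infinite family of demimetric mappings $T_i$. It needs no preliminary proof of boundedness, no division into cases and no auxiliary lemma on real sequences. We make explicit three hypotheses that the original proof uses: the anchor weights are nonnegative, the relaxation parameters are suitably bounded above and below, and the demiclosed mappings are the $I-T_i$. Examples show that the theorem fails if any of these is dropped. The proof also allows a wider range of parameters than the original one.

2020 *Mathematics Subject Classification.* Primary 47H09; Secondary 47J25.

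*Keywords.* Variational inequality; Subgradient extragradient method; Halpern iteration; Demimetric mapping.

## 1. Introduction

Throughout, $H$ denotes a real Hilbert space and $C\subset H$ a nonempty closed convex set. We fix a mapping $G:H\to H$ that is *monotone* and *$L$-Lipschitz*, that is,

$$\langle Gx-Gy,x-y\rangle\ge0,\qquad \|Gx-Gy\|\le L\|x-y\|\qquad(x,y\in H),$$

and a step size $\tau>0$ with $\tau L<1$. The associated variational inequality has the solution set

$$VI(C,G)=\{q\in C:\langle Gq,c-q\rangle\ge0\ \text{ for all }c\in C\}.$$

We write $F(T)$ for the fixed point set of a mapping $T$.

Korpelevich's extragradient method [10] approximates a point of $VI(C,G)$ using two projections onto $C$ per step. Censor, Gibali and Reich [4] showed that a half-space can be used for the second projection. Kraikaew and Saejung [11] obtained strong convergence by adding an anchor in the manner of Halpern [7], and Thong and Hieu [17] studied a weakly convergent inertial version. Following Khan et al. [9], Ugwunnadi et al. [18] reversed the sign of the inertial term. Given mappings $T_i:H\to H$ and points $u,x_0,x_1\in H$, their method reads, for $n\ge1$,

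$$
\begin{cases}
w_n=(1-\theta_n)x_n+\theta_nx_{n-1},\\
y_n=P_C(w_n-\tau Gw_n),\\
Q_n=\{x\in H:\langle w_n-\tau Gw_n-y_n,x-y_n\rangle\le0\},\\
z_n=P_{Q_n}(w_n-\tau Gy_n),\\
v_n=(1-\lambda_n)z_n+\lambda_n\sum_{i=1}^\infty\gamma_iT_iz_n,\\
x_{n+1}=\alpha_nx_n+\beta_nv_n+\delta_nu,\qquad \delta_n:=1-\alpha_n-\beta_n.
\end{cases}\tag{1}
$$

Their main theorem is the following; the terminology is recalled in Section 2.

**Theorem 1.1.** ([18, Theorem 3.1], with (H1)–(H3) made explicit) *Let each $T_i$ be $k_i$-demimetric, with $k=\max_i k_i<1$, and let $\Gamma:=VI(C,G)\cap\bigcap_iF(T_i)\ne\emptyset$. Suppose that $\alpha_n,\beta_n,\gamma_i\in(0,1)$, $\lambda_n>0$, and*

- (C1) $0<a\le\theta_n<\beta_n\le\frac12$ *for some constant $a$;*
- (C2) $\delta_n\to0$ *and* $\sum_n\delta_n=\infty$;
- (C3) $\sum_i\gamma_i=1$;
- (C4) $0<\liminf\alpha_n\le\limsup\alpha_n<1$.

*Suppose also that*

- (H1) $\delta_n\ge0$;
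- (H2) $\lambda_n\le1-k$ *and* $\liminf\lambda_n>0$;
- (H3) *each $I-T_i$ is demiclosed at zero.*

*Then the sequence $\{x_n\}$ in (1) converges strongly to $P_\Gamma u$.*

The printed statement omits (H1) and (H2), and in place of (H3) it calls $T_i$ itself demiclosed at zero. All three are used in the proof in [18]: (H1) in its estimate (16), (H2) in its formulas (15) and (24), and (H3) immediately after (24). Section 4 shows that the statement is false without any one of them.

The proof in [18] first bounds the iterates. It then treats two cases, according to the behaviour of $\Phi_n=\|x_n-P_\Gamma u\|^2$, using a two-step recursion lemma of Chbani and Riahi [5] and the index lemma of Maingé [12]. It also imports four lemmas about the mappings involved. The delayed term $x_{n-1}$ causes a difficulty in the second case, where $\Phi_{m-1}\le\Phi_m$ is inferred from $\Phi_m\le\Phi_{m+1}$. This inference is not valid for a non-monotone sequence.

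For one-step recursions, such arguments are usually shortened by moving the analysis of oscillations into a lemma on real sequences; see Saejung and Yotkaew [14], He and Yang [8], and Barros et al. [1, Lemma 3.1]. In this paper no such analysis is needed. We show that for each $\varepsilon>0$,

$$\Phi_{n+1}\le(1-\delta_n)\max\Big\{\Phi_n,\frac{\Phi_n+\Phi_{n-1}}2\Big\}+\delta_n\varepsilon$$

for all large $n$. The reason is that infinitely many exceptions would produce a point of $\Gamma$ closer to $u$ than $P_\Gamma u$. Convergence then follows in a few lines. Beyond standard Hilbert space facts, everything used is proved below. Remark 3.3 records the ideas taken from earlier work.

## 2. Preliminaries

For a nonempty closed convex set $D\subset H$, the point $P_Dx$ of $D$ nearest to $x$ satisfies

$$\langle x-P_Dx,c-P_Dx\rangle\le0\qquad(c\in D).\tag{2}$$

Expanding inner products gives

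$$2\langle x-y,z-y\rangle=\|x-y\|^2+\|z-y\|^2-\|x-z\|^2\tag{3}$$

and, when $\alpha+\beta+\delta=1$,

$$
\begin{aligned}
\|\alpha x+\beta y+\delta z\|^2={}&\alpha\|x\|^2+\beta\|y\|^2+\delta\|z\|^2\\
&-\alpha\beta\|x-y\|^2-\alpha\delta\|x-z\|^2-\beta\delta\|y-z\|^2.
\end{aligned}\tag{4}
$$

**Definition 2.1.** Let $k<1$. A mapping $T:H\to H$ with $F(T)\neq\emptyset$ is *$k$-demimetric* (Takahashi [16]) if

$$2\langle x-q,x-Tx\rangle\ge(1-k)\|x-Tx\|^2\qquad(x\in H,\ q\in F(T)).\tag{5}$$

A mapping $S$ is *demiclosed at zero* if $x_n\rightharpoonup q$ and $Sx_n\to0$ imply $Sq=0$.

Any $q$ satisfying the inequality in (5) for all $x$ is a fixed point, as one sees by taking $x=q$. Since these inequalities are affine in $q$, the set $F(T)$ is closed and convex. So is $VI(C,G)$, by Minty's description [13]:

$$VI(C,G)=\{q\in C:\langle Gc,c-q\rangle\ge0\ \text{ for all }c\in C\}.\tag{6}$$

Here "$\subset$" follows from monotonicity. For "$\supset$", replace $c$ by $q+t(c-q)$, divide by $t$, and let $t\downarrow0$. Thus $P_\Gamma u$ is defined whenever $\Gamma\ne\emptyset$.

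We need one estimate for each of the two inner steps of (1). The first is the standard estimate of [4, 11].

**Lemma 2.2.** *In (1), every $p\in VI(C,G)$ satisfies*

$$\|z_n-p\|^2\le\|w_n-p\|^2-(1-\tau L)\big(\|w_n-y_n\|^2+\|y_n-z_n\|^2\big).$$

*Proof.* Drop the index $n$. By (2), $C\subset Q$, so $p\in Q$. From (2), from $z\in Q$, and from (6), respectively,

$$\langle w-\tau Gy-z,p-z\rangle\le0,\qquad\langle w-\tau Gw-y,z-y\rangle\le0,\qquad\tau\langle Gy,p-y\rangle\le0.$$

Adding and doubling gives

$$2\langle w-z,p-z\rangle+2\langle w-y,z-y\rangle\le2\tau\langle Gw-Gy,z-y\rangle\le\tau L\big(\|w-y\|^2+\|y-z\|^2\big).$$

By (3), the left side equals $\|z-p\|^2-\|w-p\|^2+\|w-y\|^2+\|y-z\|^2$. ∎

The second is a weighted form of the usual computation for relaxed averages of demimetric mappings; compare [15, 16].

**Lemma 2.3.** *Let $T_i$ be $k_i$-demimetric and $p\in\bigcap_iF(T_i)$. Let $\gamma_i>0$ and $\lambda>0$ satisfy $\sum_i\gamma_i=1$ and $\lambda\sum_i\gamma_i/(1-k_i)\le1$. For every $z\in H$, the series in*

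$$v=(1-\lambda)z+\lambda\sum_i\gamma_iT_iz,\qquad\rho(z):=\sum_i\gamma_i(1-k_i)\|z-T_iz\|^2$$

*converge, and*

$$0\le\lambda\rho(z)-\|z-v\|^2\le\|z-p\|^2-\|v-p\|^2.$$

*Proof.* By (5), $\|z-T_iz\|\le2\|z-p\|/(1-k_i)$, so $z-v=\lambda\sum_i\gamma_i(z-T_iz)$ converges absolutely. Summing (5) with weights $\lambda\gamma_i$ gives

$$\lambda\rho(z)\le2\langle z-p,z-v\rangle=\|z-p\|^2-\|v-p\|^2+\|z-v\|^2.$$

By the Cauchy–Schwarz inequality, $\|z-v\|^2\le\lambda^2\rho(z)\sum_i\gamma_i/(1-k_i)\le\lambda\rho(z)$. ∎

## 3. Main Results

The following theorem contains Theorem 1.1.

**Theorem 3.1.** *Let $G:H\to H$ be monotone and $L$-Lipschitz, and let $\tau>0$ with $\tau L<1$. For $i\geq 1$, let $T_i:H\to H$ be $k_i$-demimetric with $I-T_i$ demiclosed at zero. Assume $\Gamma:=VI(C,G)\cap\bigcap_iF(T_i)\ne\emptyset$. Let $\gamma_i>0$ with $\sum_i\gamma_i=1$, and suppose that*

- (A1) $0\le\theta_n\le\frac12$, $\ \alpha_n,\beta_n,\delta_n\ge0$, *and* $\liminf\alpha_n\beta_n>0$;
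- (A2) $\delta_n\to0$ *and* $\sum_n\delta_n=\infty$;
- (A3) $\lambda_n>0$, $\ \lambda_n\sum_i\gamma_i/(1-k_i)\le1$, *and* $\delta_n/\lambda_n\to0$.

*Then, for all $u,x_0,x_1\in H$, the sequence $\{x_n\}$ in (1) converges strongly to $p:=P_\Gamma u$.*

*Proof.* Put

$$d=\|u-p\|,\qquad\Phi_n=\|x_n-p\|^2,\qquad E_n=\max\Big\{\Phi_n,\frac{\Phi_n+\Phi_{n-1}}2\Big\}.$$

**Step 1: one inequality.** By (4) and $0\le\theta_n\le\frac12$,

$$\|w_n-p\|^2=(1-\theta_n)\Phi_n+\theta_n\Phi_{n-1}-\theta_n(1-\theta_n)\|x_n-x_{n-1}\|^2\le E_n-\|x_n-w_n\|^2.$$

Apply (4) to $x_{n+1}-p=\alpha_n(x_n-p)+\beta_n(v_n-p)+\delta_n(u-p)$. Bound $\Phi_n$ by $E_n$, and bound $\|v_n-p\|^2$ by Lemma 2.3, Lemma 2.2 and the last display in turn. This gives

$$\Phi_{n+1}\le(1-\delta_n)E_n+\delta_n(d^2-s_n)-\beta_nR_n,\tag{7}$$

where

$$
\begin{aligned}
s_n={}&\alpha_n\|x_n-u\|^2+\beta_n\|v_n-u\|^2,\\
R_n={}&\alpha_n\|v_n-x_n\|^2+\|x_n-w_n\|^2+(1-\tau L)\big(\|w_n-y_n\|^2+\|y_n-z_n\|^2\big)\\
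&+\big[\lambda_n\rho(z_n)-\|z_n-v_n\|^2\big].
\end{aligned}
$$

Every summand of $R_n$ is nonnegative, the bracket by Lemma 2.3.

**Step 2: for each $\varepsilon>0$ and all large $n$,**

$$\Phi_{n+1}\le(1-\delta_n)E_n+\delta_n\varepsilon.\tag{8}$$

Suppose that (8) fails on an infinite set $J$ of indices. All limits and $O$-estimates in this step are taken along $J$. For $n\in J$, (7) gives $\delta_ns_n+\beta_nR_n<\delta_n(d^2-\varepsilon)$. Hence $\delta_n>0$ and

$$s_n<d^2-\varepsilon,\qquad\beta_nR_n\le\delta_nd^2.\tag{9}$$

By (A1), $\alpha_n$ and $\beta_n$ are eventually bounded away from zero. So $\{x_n\}_{n\in J}$ is bounded and $R_n=O(\delta_n)$. Consecutive points of the chain $v_n,x_n,w_n,y_n,z_n$ are therefore at distance $O(\sqrt{\delta_n})$. Passing to an infinite subset of $J$, we may assume that all five sequences converge weakly to the same point $q$.

The ends of the chain satisfy $\|z_n-v_n\|^2=O(\delta_n)$, so the bracket in $R_n$ gives $\rho(z_n)=O(\delta_n/\lambda_n)\to0$. Thus $z_n-T_iz_n\to0$ for each $i$, and $q\in\bigcap_iF(T_i)$ by demiclosedness.

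Also $q\in C$, because $y_n\in C$. For $c\in C$, monotonicity and (2) give

$$\tau\langle Gc,c-y_n\rangle\ge\tau\langle Gy_n,c-y_n\rangle\ge\langle w_n-y_n-\tau(Gw_n-Gy_n),\,c-y_n\rangle\to0.$$

Hence $\langle Gc,c-q\rangle\ge0$, and $q\in\Gamma$ by (6).

Finally, $s_n\ge(1-\delta_n)\min\{\|x_n-u\|^2,\|v_n-u\|^2\}$. The definition of $p$, weak lower semicontinuity of the norm and (9) now give the contradiction

$$d^2\le\|q-u\|^2\le\liminf s_n\le d^2-\varepsilon.$$

**Step 3: conclusion.** Fix $\varepsilon>0$ and put $b_n=\max\{E_n-\varepsilon,0\}$. For large $n$, (8) and the definition of $E_n$ give

$$\Phi_{n+1}-\varepsilon\le(1-\delta_n)b_n,\qquad\Phi_n-\varepsilon\le b_n.$$

The first inequality and the average of the two yield $b_{n+1}\le(1-\delta_n/2)b_n$. Since $\sum_n\delta_n=\infty$, we get $b_n\to0$, so $\limsup\Phi_n\le\varepsilon$. As $\varepsilon$ was arbitrary, $x_n\to p$. ∎

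*Proof of Theorem 1.1.* Conditions (C1), (C4) and (H1) imply (A1), and (C2) is (A2). Since $\sum_i\gamma_i/(1-k_i)\le1/(1-k)$, conditions (H2) and (C2) imply (A3). So Theorem 3.1 applies. ∎

**Remark 3.2.**

(i) Theorem 3.1 includes the endpoint $\lambda_n=1-k$. It needs neither a positive lower bound on $\theta_n$ nor the inequalities $\theta_n<\beta_n\le\frac12$.

(ii) Subject to (A3), it allows both $\lambda_n\to0$ and $\sup_ik_i=1$.

(iii) Generalized hybrid and strictly pseudononspreading mappings with a fixed point are demimetric [18, Section 2]. The theorem therefore applies to families of such mappings, under the same remaining hypotheses.

**Remark 3.3.** Several ingredients of the proof are familiar.

(i) Measuring a residual against the anchor weight is a known device for Halpern-type methods. A recent instance is Colao and Foglia [6, Section 3], who use a scale condition analogous to $\delta_n/\lambda_n\to0$, together with a boundedness step and Maingé's two cases.

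(ii) Comparing a weak cluster point with the nearest point through their distances to the anchor is standard for Haugazeau-type methods [2].

(iii) Maxima over recent iterates are standard for iterations with delays [3]. Once $E_n$ has been chosen, Step 3 is the usual argument behind Xu's lemma [19].

The simplification here comes from two choices. Keeping the term $s_n$ in (7), which [18] discards, supplies both the boundedness and the contradiction in Step 2. Using $E_n$ turns the two-step recursion into a one-step contraction, with no regularity assumption on $\beta_n\theta_n$.

## 4. Numerical Examples

The following examples show that (H1)–(H3) cannot be removed from Theorem 1.1. Each satisfies all the hypotheses printed in [18, Theorem 3.1] and violates only the indicated part of (H1)–(H3).

Take $H=C=\mathbb R$, $G=0$, $L=1$, $\tau=\frac12$, $T_i=T$, $\gamma_i=2^{-i}$, $\beta_n=\frac12$ and $\alpha_n=\frac12-\delta_n$. Unless stated otherwise, $\theta_n=\frac14$ and $\delta_n=1/(n+2)$. Then $z_n=y_n=w_n$, and (1) becomes

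$$x_{n+1}=\alpha_nx_n+\tfrac12\big((1-\lambda_n)w_n+\lambda_nTw_n\big)+\delta_nu.\tag{10}$$

In every example $P_\Gamma u=0$, but $x_n\not\to0$.

**Example 4.1** (the upper bound in (H2)). Let $T=0$, which is $(-1)$-demimetric. Take $u=0$ and $\lambda_n=5+4\alpha_n$. Then $x_n=(-1)^n$ solves (10), because $w_n=x_n/2$.

**Example 4.2** (the lower bound in (H2)). Let $T=0$ and $u=1$. For any $c>0$, take $\delta_n=1/(n+c+2)$ and $\lambda_n=c\delta_n$. The constant sequence $x_n=2/(2+c)$ solves (10). This also shows that the condition $\delta_n/\lambda_n\to0$ in (A3) cannot be replaced by a small positive upper bound on this ratio.

**Example 4.3** (condition (H1)). Let $T=I$, $k=0$, $u=0$ and $\lambda_n=\frac12$. Take $\theta_n=\frac14$ for even $n$ and $\theta_n=\frac13$ for odd $n$, and put

$$x_n=1+\frac{(-1)^n}{n+10},\qquad\delta_n=\frac{x_n-x_{n+1}+\frac12\theta_n(x_{n-1}-x_n)}{x_n}.$$

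Then (10) holds, and $|\delta_n|\le\frac7{27}$, so $\alpha_n\in(0,1)$. Moreover,

$$\delta_n=\frac{(-1)^n(2-\theta_n)}n+O(n^{-2}),\qquad\delta_{2m}+\delta_{2m+1}=\frac1{24m}+O(m^{-2}).$$

Thus $\delta_n\to0$ and $\sum_n\delta_n=+\infty$, while $x_n\to1$.

**Example 4.4** (condition (H3)). Let $Tx=x/2$ for $x\le1$ and $Tx=(x+1)/2$ for $x>1$. Then $F(T)=\{0\}$ and $|Tx|\le|x|$, so $T$ is $0$-demimetric. The mapping $T$ itself is demiclosed at zero, since $Tt_n\to0$ forces $t_n\to0$. Take $u=1$, $\lambda_n=\frac12$ and $x_0=x_1=2$. By induction, (10) gives $x_n>1$ for every $n$.

## References

[1] P. Barros, V. Guigues, R. Behling, L.-R. Santos, *New operator designs for Halpern iterations with explicit rates under Hölder error bounds*, arXiv:2601.14451 (2026).

[2] H. H. Bauschke, P. L. Combettes, *A weak-to-strong convergence principle for Fejér-monotone methods in Hilbert spaces*, Math. Oper. Res. 26 (2001), 248–264.

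[3] D. P. Bertsekas, J. N. Tsitsiklis, *Parallel and Distributed Computation: Numerical Methods*, Prentice Hall, 1989.

[4] Y. Censor, A. Gibali, S. Reich, *The subgradient extragradient method for solving variational inequalities in Hilbert space*, J. Optim. Theory Appl. 148 (2011), 318–335.

[5] Z. Chbani, H. Riahi, *Weak and strong convergence of an inertial proximal method for solving Ky Fan minimax inequalities*, Optim. Lett. 7 (2013), 185–206.

[6] V. Colao, K. R. Foglia, *On the convergence of HalpernSGD*, arXiv:2601.18906 (2026).

[7] B. Halpern, *Fixed points of nonexpanding maps*, Bull. Amer. Math. Soc. 73 (1967), 957–961.

[8] S. He, C. Yang, *Solving the variational inequality problem defined on intersection of finite level sets*, Abstr. Appl. Anal. (2013), Article 942315.

[9] A. R. Khan, G. C. Ugwunnadi, Z. G. Makukula, M. Abbas, *Strong convergence of inertial subgradient extragradient method for solving variational inequality in Banach space*, Carpathian J. Math. 35 (2019), 327–338.

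[10] G. M. Korpelevich, *An extragradient method for finding saddle points and for other problems*, Ekon. Mat. Metody 12 (1976), 747–756.

[11] R. Kraikaew, S. Saejung, *Strong convergence of the Halpern subgradient extragradient method for solving variational inequalities in Hilbert spaces*, J. Optim. Theory Appl. 163 (2014), 399–412.

[12] P.-E. Maingé, *Strong convergence of projected subgradient methods for nonsmooth and nonstrictly convex minimization*, Set-Valued Anal. 16 (2008), 899–912.

[13] G. J. Minty, *Monotone (nonlinear) operators in Hilbert space*, Duke Math. J. 29 (1962), 341–346.

[14] S. Saejung, P. Yotkaew, *Approximation of zeros of inverse strongly monotone operators in Banach spaces*, Nonlinear Anal. 75 (2012), 742–750.

[15] Y. Song, *Iterative methods for fixed point problems and generalized split feasibility problems in Banach spaces*, J. Nonlinear Sci. Appl. 11 (2018), 198–217.

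[16] W. Takahashi, *The split common fixed point problem and the shrinking projection method in Banach spaces*, J. Convex Anal. 24 (2017), 1015–1028.

[17] D. V. Thong, D. V. Hieu, *Modified subgradient extragradient method for variational inequality problems*, Numer. Algorithms 79 (2018), 597–610.

[18] G. C. Ugwunnadi, S. S. Motsa, A. R. Khan, M. Abbas, *Modified inertial subgradient extragradient method for a variational inequality problem in Hilbert space*, Funct. Anal. Approx. Comput. 14 (1) (2022), 1–13.

[19] H.-K. Xu, *Iterative algorithms for nonlinear operators*, J. London Math. Soc. 66 (2002), 240–256.
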